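\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{condition}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp stable identifiability of tree ensembles with functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we study how well the splits of a sum of functional multi-index trees are determined by its predictions. The identifiability theorem of Ju and Salibi\'an-Barrera concerns two single trees that agree everywhere. We prove a quantitative result for whole ensembles and any log-concave predictor in a Hilbert space. Suppose that a split cuts a polyhedron into two parts of probability at least $p$, on which the regression function takes constant values $\Delta$ apart. Then every ensemble whose splits lie at angular distances $d_1,\dots,d_M$ from this split has mean squared error at least $c\Delta^2p^2/\sum_j d_j^{-1}$. The constant is universal, and the order of the bound is optimal.

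We deduce a necessary and sufficient condition for exact identifiability, which also corrects the earlier theorem when the directions are linearly dependent. We then find the minimax rate for estimating smooth directions. Finally, we show that boosting with sufficiently deep trees and bounded leaf values locates every identifiable split at the rate $T^{-1/3}$ in the number $T$ of iterations, in any dimension.
\end{abstract}

\section{Introduction}

In scalar-on-function regression, a real response $Y$ is predicted from a curve $X$, regarded as an element of a Hilbert space $\cL$. Many methods summarize the curve by a few indices $\langle X,\beta_j\rangle$. The directions $\beta_j$ then indicate which features of the curve matter, provided that the regression function $F$ determines them.

Smooth single-index and additive index models were studied by \citet{ait}, \citet{chen} and \citet{ferraty}, among others. \citet{ju} replaced the smooth links by decision trees and used gradient boosting \citep{friedman} to fit ensembles
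\begin{equation}\label{eq:ens}
x\mapsto\sum_{t=1}^T h_t\bigl(\langle x,\beta_{t,1}\rangle,\dots,\langle x,\beta_{t,K}\rangle\bigr).
\end{equation}
Each term is called a functional multi-index tree. The robust method of \citet{ju2} uses the same base learners. Theorem~1 of \citet{ju} states that, under a normalization and a non-constancy condition, two $K$-index trees that agree on all of $\cL$ have the same directions up to sign. It does not cover sums of trees. Nor does it cover functions that are merely close, as an estimator and its target are.

Related questions have been studied with finite dimensional predictors. The idea of reading parameters from the set where a function fails to be smooth is familiar from work on ReLU networks \citep{bona,grillo}, and our exact identifiability statement rests on the same idea. \citet{beretta} proved Lipschitz stability for tetrahedral partitions in a three dimensional inverse problem. \citet{seo} and \citet{yu} estimated a single hyperplane separating two regression regimes. For oblique trees and their ensembles, \citet{cattaneo} and \citet{zhan} obtained guarantees on the prediction error.

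The closest quantitative result we know of concerns two half-spaces through the origin. Under an isotropic log-concave law, they disagree with probability at least a constant times the angle between them. This is proved by \citet{balcan}, who note that it is implicit in \citet{vempala}. The proof projects onto a plane. That reduction is not available for an ensemble, which can combine many inaccurate splits to imitate one correct split.

In this article, we determine how good such an imitation can be. Theorem~\ref{thm:main} gives the optimal order of the error in terms of the sum of the reciprocal angles. It requires no linear independence or separation of the directions. It places no restriction on the number, depth or leaf values of the competing trees, and its constant does not depend on the dimension.

Section~2 introduces the setting and presents the stable and exact identifiability results. Section~3 applies them to least squares and to boosting, and Section~4 discusses limitations and open questions. All proofs are in the Appendices.

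\section{Methodology}

Let $\cL$ be a real separable Hilbert space of dimension at least two, with norm $\|\cdot\|$. Write $P$ for the law of $X$, and $\|\cdot\|_P$ and $(\cdot,\cdot)_P$ for the norm and inner product of $L^2(P)$. An affine function has the form $\langle\cdot,\beta\rangle-b$, and a polyhedron is a finite intersection of open half-spaces.

\begin{condition}\label{cond:lc}
The law $P$ is log-concave: every finite vector of indices $(\langle X,\beta_1\rangle,\dots,\langle X,\beta_k\rangle)$ has a log-concave density on the affine hull of its support.
\end{condition}

All Gaussian processes satisfy Condition~\ref{cond:lc}, including those of finite rank. So do processes with independent uniform, logistic or Laplace principal component scores.

\subsection{Tree ensembles and visible splits}

A \emph{split} is an affine function $\ell=\langle\cdot,\beta\rangle-b$ with $\|\beta\|=1$ and $\operatorname{Var}\ell(X)>0$. A node whose index has zero variance sends almost every observation to the same child, and we remove it. Under Condition~\ref{cond:lc}, each split has $P(\ell=0)=0$.

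We say that $G$ is \emph{built on} the splits $\ell_1,\dots,\ell_M$ if it is almost surely a function of their signs. Every ensemble \eqref{eq:ens} is built on the splits of its trees. Conversely, a function built on $\ell_1,\dots,\ell_M$ is almost surely equal to a single tree that queries them in turn.

We compare two splits by the sine of their angle in $L^2(P)$:
\begin{equation}\label{eq:d}
d(\ell,\ell')=d_P(\ell,\ell')=\inf_{\lambda\in\R}\frac{\|\ell-\lambda\ell'\|_P}{\|\ell\|_P}\in[0,1].
\end{equation}
This quantity is symmetric and takes both the direction and the threshold into account. Call $X$ \emph{nondegenerate} if $\operatorname{Var}\langle X,\beta\rangle>0$ for all $\beta\ne0$. In that case $d(\ell,\ell')=0$ if and only if $\ell'=\pm\ell$.

The next condition expresses that $F$ jumps across $\ell$.

\begin{condition}\label{cond:vis}
There are numbers $\Delta,p>0$ and a polyhedron $U$ such that both sets $U^\pm=U\cap\{\pm\ell>0\}$ have probability at least $p$, the function $F$ is almost surely equal to a constant $F^\pm$ on $U^\pm$, and $|F^+-F^-|\ge\Delta$.
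\end{condition}

We then call $\ell$ a \emph{$(\Delta,p)$-visible} split of $F$, or simply a \emph{visible} split. Nothing is assumed about $F$ outside $U$.

\subsection{Stable identifiability}

Our main result shows that an ensemble can predict well only if its splits come close to every visible split. It is proved in Appendix~A.

\begin{thm}\label{thm:main}
There are universal constants $c,C>0$ with the following properties.

\textup{(a)} Suppose that Conditions~\ref{cond:lc} and~\ref{cond:vis} hold. For every $M\ge1$ and every $G$ built on splits $\ell_1,\dots,\ell_M$,
\begin{equation}\label{eq:main}
P\bigl(|F-G|\ge\Delta/2\bigr)\ \ge\ c\,p^2\Biggl(\sum_{j=1}^M\frac1{d(\ell,\ell_j)}\Biggr)^{-1},
\end{equation}
where the right side is zero if one of the distances is zero. In particular,
\begin{equation}\label{eq:near}
\min_{j\le M}d(\ell,\ell_j)\ \le\ \frac{CM}{\Delta^2p^2}\,\|F-G\|_P^2 .
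\end{equation}

\textup{(b)} Let $\Delta>0$, $p\in(0,1/4]$ and $d_1,\dots,d_m\in(0,1/2]$. There are a Gaussian $X$, a tree $F$ with a $(\Delta,p)$-visible split $\ell$, and a tree $G$ built on $M=2m+1$ splits, such that $d(\ell,\ell_j)=d_j$ for $j\le m$, $d(\ell,\ell_j)=1$ for $j>m$, and
\[
\Delta^{-2}\|F-G\|_P^2=P(F\neq G)\ \le\ C\,p^2\Biggl(\sum_{j=1}^M\frac1{d(\ell,\ell_j)}\Biggr)^{-1}.
\]
\end{thm}

Taking equal $d_j$ in part (b) shows that none of the factors $M$, $\Delta^{-2}$ and $p^{-2}$ in \eqref{eq:near} can be improved. For two half-spaces through the origin at an acute angle, part (a) with $M=1$ reduces to the bound of \citet{balcan}.

Log-concavity is needed only for a part of the design. If the law of $X$ is at least $\kappa P$ for some $\kappa>0$ and some log-concave $P$, then \eqref{eq:main} holds for that law with $c\kappa$ in place of $c$, with $p$ and $d$ computed under $P$. This covers finite mixtures of Gaussian processes, for example.

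\subsection{Exact identifiability}

List the unit directions of all trees of an ensemble $F$ as $\beta_1,\dots,\beta_K$. We call them \emph{identifiable} if every ensemble with $K$ unit directions that equals $F$ almost surely has the same directions, up to order and signs. The following characterization is proved in Appendix~B.

\begin{cor}\label{cor:exact}
Suppose that Condition~\ref{cond:lc} holds and $X$ is nondegenerate. Let $F$ be an ensemble.

\textup{(a)} Every ensemble that equals $F$ almost surely contains each visible split of $F$, up to sign. Moreover, $F$ is built on its visible splits alone.

\textup{(b)} The directions $\beta_1,\dots,\beta_K$ are identifiable if and only if no two of them are parallel and each is the direction of a visible split.
\end{cor}

Thus $F$ has a unique minimal set of splits, thresholds included. Two ensembles that agree on all of $\cL$ are covered by taking $X$ to be any nondegenerate Gaussian element.

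\subsection{Comparison with the earlier conditions}

Besides unit norms, \citet{ju} require that every index is used in a split. They also require, for each nonempty set $J$ of indices, a ball with some centre $x_0$ on which the tree is non-constant when the indices outside $J$ are frozen at $x_0$.

For linearly independent directions, these requirements imply the condition in Corollary~\ref{cor:exact}(b); see Appendix~B. Their conclusion about the directions then follows from ours. For linearly dependent directions it can fail. Take orthonormal $e_1,e_2$, an angle $\omega\in(0,\pi/2)$, and
\[
\beta_1=e_1,\quad\beta_2=e_2,\quad\beta_3=e_1\cos\omega+e_2\sin\omega,\qquad h(z)=\one\{z_1>0,\ z_2>0,\ z_3>0\}.
\]
Let $x_0=e_1+e_2$. For every nonempty $J$, the partly frozen tree equals $1$ at $x_0$ and $0$ at $-x_0$, so the requirements hold with a ball of radius $3$. However, the tree equals $\one\{\langle x,e_1\rangle>0,\langle x,e_2\rangle>0\}$ for every $x$ and every $\omega$. Hence $\beta_3$ is not identifiable. The gap in the earlier proof is that the equality of the two trees is applied with a different $x$ in each argument.

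\section{Estimation of the directions}

We now consider independent observations $(x_1,y_1),\dots,(x_n,y_n)$ of $(X,Y)$, where $E(Y\mid X)=F(X)$. Throughout, $\psi_1,\psi_2,\dots$ is an orthonormal basis of $\cL$.

\subsection{The minimax rate}

Let $\cL$ be infinite dimensional, and put $\|\beta\|_{(r)}^2=\sum_k k^{2r}\langle\beta,\psi_k\rangle^2$ for $r\in\R$.

\begin{condition}\label{cond:link}
The error $Y-F(X)$ is normal with a fixed positive variance and is independent of $X$. The predictor is centred, and for some $a>1/2$ and $\Lambda\ge1$,
\[
\Lambda^{-1}\|\beta\|_{(-a)}\le\|\langle\cdot,\beta\rangle\|_P\le\Lambda\|\beta\|_{(-a)}\qquad\text{for all }\beta\in\cL.
\]
\end{condition}

Fix $M\ge1$, $\alpha>0$, $R>1$, $0<\Delta\le B$ and $0<p\le1/e$. Let $\mathcal F$ be the class of functions bounded by $B$ and built on at most $M$ splits whose directions satisfy $\|\beta\|_{(\alpha)}\le R$. An estimator $\hat\beta$ is a list of $M$ unit vectors. Its error is
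\[
\operatorname{err}(\hat\beta,F)=\max_\beta\ \min_{j\le M}\ \min_\pm\|\beta\pm\hat\beta_j\|,
\]
where $\beta$ runs over the directions of the $(\Delta,p)$-visible splits of $F$. The error is zero if there are none. The next result is proved in Appendix~C.

\begin{thm}\label{thm:minimax}
Under Conditions~\ref{cond:lc} and~\ref{cond:link}, there are $c,C>0$, depending only on the fixed parameters, such that for all large $n$,
\[
c\,n^{-\alpha/(\alpha+a+1)}\ \le\ \inf_{\hat\beta}\ \sup_{F\in\mathcal F}E\operatorname{err}(\hat\beta,F)\ \le\ C\,n^{-\alpha/(\alpha+a+1)}.
\]
The upper bound is attained by least squares over a finite set of trees.
\end{thm}

The corresponding rate for the slope in functional linear regression is $n^{-\alpha/(2\alpha+2a+1)}$ \citep{hall,cardot}. The directions of a tree can therefore be estimated at a strictly faster rate than a linear coefficient of the same smoothness.

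\subsection{Boosting}

A boosted ensemble may have a number of splits proportional to the number $T$ of iterations. Inequality \eqref{eq:near} then loses a factor of order $T$. The greedy choice of the trees removes this loss.

Fix a depth $D$, a bound $B>0$ and a shrinkage parameter $\gamma\in(0,1]$. Call a functional multi-index tree \emph{admissible} if its depth is at most $D$ and its leaf values lie in $[-B,B]$. Let $F$ be a finite sum of trees of depth at most $D-1$. Let $\cT_F$ be the set of admissible trees that use only directions of $F$, with arbitrary thresholds.

Let $\cT\supseteq\cT_F$ be a class of admissible trees that is closed under multiplication by numbers in $[-1,1]$. The main example is the class of all admissible trees. Start from $\hat F_0=0$ and set $\hat F_{t+1}=\hat F_t+\gamma h_t$, where $h_t\in\cT$ satisfies
\begin{equation}\label{eq:greedy}
\|F-\hat F_t-h_t\|_P^2\le\inf_{h\in\cT}\|F-\hat F_t-h\|_P^2+T^{-2},\qquad 0\le t<T.
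\end{equation}
This is a population version of the algorithm of \citet{ju} with squared loss and bounded leaf values. For a visible split $\ell$ of $F$, let $\theta_T(\ell)$ be the distance \eqref{eq:d} from $\ell$ to the nearest split of $h_0,\dots,h_{T-1}$. Put $\theta_T(\ell)=1$ if these trees have no splits.

\begin{thm}\label{thm:boost}
Under Condition~\ref{cond:lc}, every visible split $\ell$ of $F$ satisfies $\theta_T(\ell)\le CT^{-1/3}$. The constant $C$ depends on $F,P,D,B,\gamma$, but not on $\cT$ or $T$.
\end{thm}

The tolerance in \eqref{eq:greedy} lets us pass to trees fitted to data. Both results are proved in Appendix~D.

\begin{cor}\label{cor:boost}
Suppose also that $EY^2<\infty$, and let $k_n\to\infty$ with $k_n/n\to0$. Let each $h_t$ minimize $\sum_i(y_i-\hat F_t(x_i)-h(x_i))^2$ over the admissible trees with directions in the span of $\{\psi_k:k\le k_n\}$. Then, for each fixed $T$, the bound of Theorem~\ref{thm:boost} holds with probability tending to one.
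\end{cor}

\section{Conclusion and future work}

The splits that a tree ensemble determines are exactly those across which it jumps. Under a log-concave design they are determined stably, and Theorem~\ref{thm:main} gives the optimal order of stability with a universal constant. The same analysis yields the minimax rate for the directions and a recovery guarantee for boosting.

Several questions remain. First, the estimator in Theorem~\ref{thm:minimax} uses the parameters of the class and requires an exhaustive search. An adaptive and efficient version would be useful. Second, Theorem~\ref{thm:boost} assumes bounded leaf values, one spare level of depth and nearly optimal trees. It does not cover CART or small random pools of directions, and we do not know whether its exponent is optimal. Finally, that theorem places a fitted split near every visible one, but it does not say which of the fitted splits should be discarded.

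\begin{center}{\large\bf APPENDICES}\end{center}

The letters $c$ and $C$ denote positive constants that may change from line to line. In Appendix~A they are universal. In Appendices~C and~D they may depend on the quantities fixed in the theorem being proved.

\section*{Appendix A: Proof of Theorem~\ref{thm:main}}

We use four known facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{prekopa}. Hence log-concavity of a law is preserved by affine maps and by conditioning on a polyhedron of positive probability.
\item[(F2)] A log-concave density on $\R^2$ with mean zero and identity covariance satisfies $f(w)\le Ce^{-c|w|}$ \citep[Theorem 5(a)]{kim}.
\item[(F3)] A log-concave density on $\R$ with variance $v$ is at most $v^{-1/2}$, and gives mass at least $1/e$ to each side of its mean \citep[Lemmas 5.4 and 5.5]{lv}. At its median it is at least $(12v)^{-1/2}$ \citep[Proposition 4.1]{bobkov}.
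\item[(F4)] A log-concave density $f$ on $\R^k$ with mean $y$ satisfies $\sup f\le e^kf(y)$ \citep{fradelizi}.
\end{enumerate}

The first lemma follows by summing (F2) over annuli, a device also used by \citet{balcan}.

\begin{lem}\label{lem:ratio}
There is a universal $C_0$ such that, for every log-concave $P$ and all affine $u,v$ with $\|u\|_P>0$,
\[
P(|u|\le|v|)\le C_0\|v\|_P/\|u\|_P .
\]
In particular, $u$ and another affine function $u'$ differ in sign with probability at most $C_0\|u-u'\|_P/\|u\|_P$.
\end{lem}

\begin{proof}
Scale so that $\|u\|_P=1$, and put $r=\|v\|_P$. The pair $(u,v)$ is an affine function of a log-concave vector $W\in\R^2$ with mean zero and identity covariance. If the pair is degenerate, we add independent normal coordinates to obtain $W$. After a rotation, $u=b+\tau W_1$ with $b^2+\tau^2=1$, and $|v|\le r(1+|W|)$.

For $m\ge1$ and $\epsilon\ge0$, the set $\{w_1\in[-m,m]:|b+\tau w_1|\le\epsilon\}$ has length at most $8m\epsilon$. This is clear if $|\tau|\ge1/(4m)$. Otherwise $|b+\tau w_1|>1/2$ on $[-m,m]$, so the set is empty unless $\epsilon>1/2$, and then $2m\le8m\epsilon$.

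On the annulus $m-1\le|w|<m$ we have $|v|\le2rm$. The event therefore meets this annulus in a set of area at most $32rm^3$. By (F2), its probability is at most $Cr\sum_{m\ge1}m^3e^{-c(m-1)}$. For the last claim, take $v=u-u'$.
\end{proof}

\begin{lem}\label{lem:cond}
Let $P$ be log-concave, let $V$ be a polyhedron with $P(V)>0$, and let $\nu=P(\cdot\mid V)$. Then $d_\nu(\ell,\ell')\ge cP(V)\,d_P(\ell,\ell')$ for all splits $\ell,\ell'$.
\end{lem}

\begin{proof}
Let $u,v$ be affine with positive $P$-norms. They vanish with probability zero, so their $\nu$-norms are also positive. Put $\rho=\|v\|_\nu/(2C_0\|u\|_\nu)$. Lemma~\ref{lem:ratio} for $\nu$ gives $\nu(|v|\le\rho|u|)\le1/2$. The same lemma for $P$ then gives
\[
\frac{P(V)}2\le P(\rho|u|\le|v|)\le\frac{C_0\|v\|_P}{\rho\|u\|_P},
\qquad\text{so}\qquad
\frac{\|u\|_\nu}{\|v\|_\nu}\ge\frac{P(V)}{4C_0^2}\,\frac{\|u\|_P}{\|v\|_P}.
\]
If $d_P(\ell,\ell')>0$, take $u=\ell-\lambda\ell'$ and $v=\ell$, and minimize over $\lambda$. Otherwise there is nothing to prove.
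\end{proof}

A \emph{cell} of $\ell_1,\dots,\ell_M$ is a set obtained by prescribing a strict sign for each of these functions. The next lemma is the main step. It shows that the cells divide the thin layers on the two sides of $\ell$ in almost the same proportions.

\begin{lem}\label{lem:slice}
Let $\nu$ be log-concave, and let $\ell,\ell_1,\dots,\ell_M$, $M\ge0$, be affine functions with positive variance under $\nu$. Suppose that $\|\ell\|_\nu=1$, $\nu(\ell>0)=1/2$ and $\delta_j=d_\nu(\ell,\ell_j)>0$ for all $j$. Put $S=1+\sum_j1/\delta_j$. There are numbers $\sigma_A\ge0$, indexed by the cells $A$ of $\ell_1,\dots,\ell_M$, such that $\sum_A\sigma_A\ge12^{-1/2}$ and, for either sign and every $s>0$,
\[
\sum_A\bigl|\nu\bigl(A\cap\{0<\pm\ell<s\}\bigr)-s\sigma_A\bigr|\le CSs^2 .
\]
\end{lem}

\begin{proof}
Scale so that $\|\ell_j\|_\nu=1$. From $\ell,\ell_1,\dots,\ell_M$ choose a maximal family that is linearly independent modulo constants in $L^2(\nu)$, starting with $\ell$. It forms a random vector $Z\in\R^k$ with
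\[
k\le M+1\le S .
\]
Each $\ell_j$ is almost surely an affine function of $Z$. We may therefore work in $\R^k$, with coordinates $z=(t,w)$ and $\ell(z)=t$. Let $f$ be the log-concave density of $Z$, set to zero outside the interior of its support. It is then lower semicontinuous. Define
\[
g(t)=\int f(t,w)\,dw,\qquad g_A(t)=\int\one_A(t,w)f(t,w)\,dw,\qquad\sigma_A=g_A(0).
\]
For $k=1$ these integrals are evaluations.

The median of $\ell$ is zero, and a mean is within one standard deviation of a median. Thus the variance of $\ell$ lies in $[1/2,1]$, and (F3) gives
\begin{equation}\label{eq:g}
12^{-1/2}\le g(0)\le\sup g\le\sqrt2 .
\end{equation}
By concavity of $\log g$, there is a $\lambda$ with $g(t)\le g(0)e^{\lambda t}$ for all $t$. If $\lambda>0$, integration over $t<0$ gives $\lambda\le2g(0)$. Hence
\begin{equation}\label{eq:glip}
g(t)-g(0)\le Ct,\qquad0\le t\le1 .
\end{equation}

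\emph{Step 1: little of the slice $t=0$ is near another split.} We claim that, for all $r>0$,
\begin{equation}\label{eq:anti}
\int\one\{|\ell_j(0,w)|\le r\}f(0,w)\,dw\le Cr/\delta_j .
\end{equation}
By linear regression, write $\ell_j=\lambda_j\ell+b+\tau W$, where either $\tau=0$, or $W$ is affine, standardized and uncorrelated with $\ell$. Then $b^2+\tau^2=\|\ell_j-\lambda_j\ell\|_\nu^2\ge\delta_j^2$. If $\tau=0$, the integral is at most $g(0)\one\{r\ge\delta_j\}$, which suffices.

Otherwise, let $f_2(t,v)$ be the density of $(\ell,W)$ obtained by integrating $f$ over the fibres of this affine map. By (F2), $f_2(t,v)\le Ce^{-c|v|}$ almost everywhere. By Fatou's lemma $f_2$ is lower semicontinuous, so the bound holds everywhere, including at $t=0$. The integral in \eqref{eq:anti} is thus at most
\[
C\int\one\{|b+\tau v|\le r\}e^{-c|v|}\,dv\le\frac{Cr}{\sqrt{b^2+\tau^2}},
\]
by Lemma~\ref{lem:ratio} applied to a Laplace law. This proves \eqref{eq:anti}. Letting $r\to0$ also shows that $\sum_A\sigma_A=g(0)\ge12^{-1/2}$.

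\emph{Step 2: moving the slice.} Let $y=E(Z\mid\ell>0)$. By the Cauchy--Schwarz inequality, $|\ell_j(y)|\le\sqrt2$ and $y_1=\ell(y)\le\sqrt2$. The conditional density of $\ell$ given $\ell>0$ is at most $2\sqrt2$, so $y_1\ge1/(4\sqrt2)$. Apply (F4) to the density $2f\one\{t>0\}$. By lower semicontinuity, $f(z)\le e^kf(y)$ for every $z=(0,w)$.

Fix $0<t\le y_1/2$ and put $\epsilon=t/y_1\le1/2$. The map $z\mapsto z_\epsilon=(1-\epsilon)z+\epsilon y$ sends the slice at $0$ onto the slice at $t$, with Jacobian $(1-\epsilon)^{k-1}$. By log-concavity,
\[
f(z_\epsilon)\ge f(z)^{1-\epsilon}f(y)^\epsilon\ge e^{-k\epsilon}f(z).
\]
Let $N$ be the set of points $z=(0,w)$ such that $|\ell_j(z)|\le3\epsilon$ for some $j$. Outside $N$ we have $(1-\epsilon)|\ell_j(z)|>\epsilon|\ell_j(y)|$ for all $j$, so $z$ and $z_\epsilon$ lie in the same cell. Therefore
\[
g_A(t)\ge(1-\epsilon)^{k-1}e^{-k\epsilon}\Bigl(g_A(0)-\int\one_{A\cap N}(0,w)f(0,w)\,dw\Bigr).
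\]
The factor in front lies between $1-2k\epsilon$ and $1$. Summing over the cells and using \eqref{eq:g}, \eqref{eq:anti} and $k\le S$, we obtain
\[
\sum_A\bigl(g_A(0)-g_A(t)\bigr)_+\le2k\epsilon\,g(0)+CS\epsilon\le CSt .
\]

\emph{Step 3: integration.} We have $\sum_Ag_A(t)\le g(t)$ and $\sum_Ag_A(0)=g(0)$. With \eqref{eq:glip}, this gives
\[
\sum_A|g_A(t)-g_A(0)|\le2\sum_A\bigl(g_A(0)-g_A(t)\bigr)_++g(t)-g(0)\le CSt .
\]
For $t>y_1/2$ the same final bound holds, since the left side is at most $2\sqrt2$. Integrating over $0<t<s$ proves the lemma for the plus sign. The argument for $-\ell$ gives the minus sign, with the same numbers $\sigma_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
We may assume that all distances are positive. Put $S_P=\sum_j1/d(\ell,\ell_j)\ge1$. If $P(U^+)\ne P(U^-)$, trim the heavier part by intersecting $U$ with a half-space $\{\pm\ell<b\}$, $b>0$. Since $\ell(X)$ has a continuous law, we obtain in either case a polyhedron $V\subseteq U$ whose two parts have the same probability, at least $p$.

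Let $\nu=P(\cdot\mid V)$ and rescale $\ell$ so that $\|\ell\|_\nu=1$. By Lemma~\ref{lem:cond}, Lemma~\ref{lem:slice} applies with $S\le CS_P/p$. On each cell $A$, the function $G$ is almost surely a constant. This constant differs by at least $\Delta/2$ from $F^+$ or from $F^-$. Hence, for every $s>0$,
\[
\nu\bigl(|F-G|\ge\Delta/2\bigr)\ge\sum_A\min_\pm\nu\bigl(A\cap\{0<\pm\ell<s\}\bigr)\ge12^{-1/2}s-CSs^2 .
\]
Take $s$ to be a small universal multiple of $1/S$. The right side is then at least $c/S\ge cp/S_P$. Multiplying by $P(V)\ge2p$ gives \eqref{eq:main}. Finally, \eqref{eq:near} follows from Markov's inequality and $S_P\le M/\min_jd(\ell,\ell_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Let $X$ be standard Gaussian on a plane in $\cL$, with coordinates $(z_1,z_2)$. Choose $w$ such that $U=\{|z_2|<w\}$ has probability $2p$. Since $p\le1/4$, we have $w<1$. The normal density exceeds $1/5$ on $[-1,1]$, so $w\le5p$. Put $\ell=z_1$ and $F=\Delta\one_U\one\{z_1>0\}$.

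Let $S_0=\sum_{j\le m}1/d_j$. Divide $(-w,w)$ into intervals $I_1,\dots,I_m$ of lengths $|I_j|=2w/(d_jS_0)$, with midpoints $b_j$. Let $\ell_j$ be the split that is a positive multiple of
\[
\sqrt{1-d_j^2}\;z_1+d_j\,\frac{z_2-b_j}{\sqrt{1+b_j^2}} .
\]
Then $d(\ell,\ell_j)=d_j$. Define $G=\Delta\one\{\ell_j>0\}$ when $z_2\in I_j$, and $G=0$ outside $U$. This uses $m+1$ further splits, at the endpoints of the intervals, and each is at distance $1$ from $\ell$.

When $z_2\in I_j$, the functions $F$ and $G$ can differ only if $|z_1|\le d_j|I_j|$. The density of $(z_1,z_2)$ is less than $1/2$, so
\[
P(F\ne G)\le\sum_{j\le m}d_j|I_j|^2=4w^2/S_0\le100p^2/S_0 .
\]
The sum of all the reciprocal distances is $S_0+m+1\le2S_0$, which completes the proof.
\end{proof}

\section*{Appendix B: Exact identifiability}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The first claim of (a) follows from \eqref{eq:near} and nondegeneracy.

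For the second claim, project $X$ onto the span of the directions of $F$. The projection has a density that is positive on an open convex set $\Omega$ and zero elsewhere. List the splits of $F$ without repetitions up to sign, so that their hyperplanes are distinct. Take two cells that meet $\Omega$ and on which all visible splits have the same signs. A generic segment in $\Omega$ joining these cells crosses one hyperplane at a time, and it crosses no visible one.

At a crossing of $\ell_j$, let $U$ be the cell of the remaining splits that contains the crossing point. Both sets $U\cap\{\pm\ell_j>0\}$ have positive probability, and $F$ is constant on each. The two constants agree because $\ell_j$ is not visible. So $F$ has the same value on the two original cells, which proves (a).

If the condition in (b) holds, then by (a) each of the $K$ distinct lines $\R\beta_j$ contains a direction of any competing representation. There are only $K$ such directions, so the two lists agree up to order and signs. If the condition fails, the directions of the visible splits lie on fewer than $K$ lines. By (a), $F$ is almost surely a tree in fewer than $K$ directions. Completing this list with directions parallel to no $\beta_j$ gives a different representation.
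\end{proof}

We now verify the implication stated in Section~2.4. Let a single tree $h$ satisfy the conditions of \citet{ju}, with linearly independent directions, and let $X$ be nondegenerate and Gaussian. Taking $J=\{j\}$ shows that $h$ has different values at two points of $\R^K$ that differ only in coordinate $j$. With the usual tests of the form $z_i\le b$, the tree is constant on the boxes of a grid of half-open intervals. It therefore has different values on two boxes adjacent across some hyperplane $z_j=b$. The index vector has a positive density on $\R^K$. Hence the preimage of the interior of the union of these boxes is a polyhedron $U$ as in Condition~\ref{cond:vis}, for the split $\langle\cdot,\beta_j\rangle-b$.

\section*{Appendix C: Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} Let $\mathcal B=\{\beta:\|\beta\|=1,\ \|\beta\|_{(\alpha)}\le R\}$. H\"older's inequality gives, for every $\beta$,
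\begin{equation}\label{eq:interp}
\|\beta\|\le\|\beta\|_{(-a)}^{\alpha/(\alpha+a)}\,\|\beta\|_{(\alpha)}^{a/(\alpha+a)} .
\end{equation}
By Condition~\ref{cond:link}, every split with direction in $\mathcal B$ therefore has $\|\ell\|_P\ge c$.

Put $\delta=n^{-(\alpha+a)/(\alpha+a+1)}$. In the norm $\|\cdot\|_{(-a)}$, the set $\mathcal B$ lies in an ellipsoid with semi-axes $Rk^{-(\alpha+a)}$. So $\mathcal B$ contains a $\delta$-net of log-cardinality at most $C\delta^{-1/(\alpha+a)}=Cn\delta$ \citep{kt}. Let $\mathcal N$ consist of the functions of the signs of $M$ splits, with directions in this net, thresholds in a $\delta$-grid of $[-1/\delta,1/\delta]$, and values in a $\delta$-grid of $[-B,B]$. Then $\log|\mathcal N|\le Cn\delta$.

Let $F\in\mathcal F$. Truncating a threshold to $[-1/\delta,1/\delta]$ changes the sign of a split with probability at most $C\delta$, by Markov's inequality. Rounding its direction and threshold does the same, by Lemma~\ref{lem:ratio}. After also rounding the values, we get $\min_{G\in\mathcal N}\|F-G\|_P^2\le C\delta$.

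Let $\hat F$ be a least squares estimator over $\mathcal N$. For $G\in\mathcal N$, the variable $\zeta_G=(Y-G(X))^2-(Y-F(X))^2$ has mean $m_G=\|F-G\|_P^2$, and $E|\zeta_G|^k\le C^kk!\,m_G$ for $k\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$ the sample means satisfy
\[
|\bar\zeta_G-m_G|\le m_G/2+C(x+\log|\mathcal N|)/n\qquad\text{for all }G\in\mathcal N.
\]
Since $\hat F$ minimizes $\bar\zeta_G$, integration over $x$ gives $E\|\hat F-F\|_P^2\le C\delta$.

Now let $\ell=\langle\cdot,\beta\rangle-b$ be $(\Delta,p)$-visible. Corollary~\ref{cor:exact} gives $\beta\in\mathcal B$. Chebyshev's inequality gives $|b|\le\Lambda/\sqrt p$, so $\|\ell\|_P\le C$. By \eqref{eq:near}, some split $\hat\ell_j$ of $\hat F$, with direction $\hat\beta_j$, satisfies
\[
\|\ell-\lambda\hat\ell_j\|_P\le C\|\hat F-F\|_P^2,
\]
where $\lambda\hat\ell_j$ is the projection of $\ell$ on $\hat\ell_j$. In particular, $|\lambda|\le\|\ell\|_P/\|\hat\ell_j\|_P\le C$. Thus $\|\beta-\lambda\hat\beta_j\|_{(\alpha)}\le C$, and since $X$ is centred, $\|\beta-\lambda\hat\beta_j\|_{(-a)}\le C\|\hat F-F\|_P^2$. Both directions have unit norm, so \eqref{eq:interp} gives
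\[
\min_\pm\|\beta\pm\hat\beta_j\|\le2\|\beta-\lambda\hat\beta_j\|\le C\|\hat F-F\|_P^{2\alpha/(\alpha+a)} .
\]
This holds for all $(\Delta,p)$-visible splits at once. By Jensen's inequality, the expected error is at most $C\delta^{\alpha/(\alpha+a)}=Cn^{-\alpha/(\alpha+a+1)}$.

\medskip\noindent\emph{Lower bound.} We use the Varshamov--Gilbert bound and Fano's inequality \citep[Chapter 2]{tsybakov}. Put $m=\lceil n^{1/(\alpha+a+1)}\rceil$. For $m\ge8$, there is a set $\mathcal W\subset\{-1,1\}^m$ of size at least $2^{m/8}$ whose elements differ pairwise in at least $m/8$ coordinates. For a small constant $\kappa\in(0,1/2]$, let $\tau=\kappa m^{-\alpha-1/2}$ and
\[
\beta_\omega=\sqrt{1-m\tau^2}\,\psi_1+\tau\sum_{k=1}^m\omega_k\psi_{m+k},\qquad F_\omega=\Delta\one\{\langle\cdot,\beta_\omega\rangle>0\},\qquad\omega\in\mathcal W.
\]
If $\kappa$ is small, then $\|\beta_\omega\|_{(\alpha)}^2\le1+4^\alpha\kappa^2\le R^2$, so $F_\omega\in\mathcal F$. Its split is $(\Delta,p)$-visible by (F3). For $\omega\ne\omega'$ and either sign, $\|\beta_\omega\pm\beta_{\omega'}\|\ge\kappa m^{-\alpha}/\sqrt2$. By Lemma~\ref{lem:ratio}, the Kullback--Leibler divergence between the two sample laws is at most
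\[
Cn\|F_\omega-F_{\omega'}\|_P^2\le Cn\|\beta_\omega-\beta_{\omega'}\|_{(-a)}\le C\kappa n\,m^{-\alpha-a}\le C\kappa m,
\]
with $C$ independent of $\kappa$.

Draw $\omega$ uniformly from $\mathcal W$. By Fano's inequality, any randomized guess of $\omega$ is correct with probability at most $(C\kappa m+\log2)/\log|\mathcal W|$. This is at most $1/(2M)$ for small $\kappa$ and large $n$. Given an estimator, pick one of its $M$ vectors at random and guess the $\omega$ for which $\pm\beta_\omega$ is nearest. When $\operatorname{err}(\hat\beta,F_\omega)\le\kappa m^{-\alpha}/4$, this guess is correct with probability at least $1/M$. That event therefore has probability at most $1/2$, and the maximal expected error is at least $\kappa m^{-\alpha}/8$. \qed

\section*{Appendix D: Boosting}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
We may assume $T\ge2$. Put $r_t=F-\hat F_t$, and define
\[
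\Gamma_t(h)=\|r_t\|_P^2-\|r_t-h\|_P^2=2(r_t,h)_P-\|h\|_P^2,\qquad q_t=\Bigl(\sup_{h\in\cT}\Gamma_t(h)\Bigr)^{1/2}\le\|r_t\|_P .
\]
We show that $q_t^2\le CT^{-4/3}$ for some $t<T$, and that $q_t^2\ge c\,\theta_T(\ell)/T$ for all $t<T$. Together these bounds prove the theorem.

\emph{Step 1: elementary bounds.} For every $h\in\cT$,
\begin{equation}\label{eq:corr}
|(r_t,h)_P|\le q_t\max(q_t,\|h\|_P).
\end{equation}
For $q_t>0$ this follows from $\Gamma_t(\pm\lambda h)\le q_t^2$ with $\lambda=\min(1,q_t/\|h\|_P)$. For $q_t=0$, let $\lambda\to0$ instead.

By \eqref{eq:greedy}, $\Gamma_t(h_t)\ge q_t^2-T^{-2}$. Also,
\[
\Gamma_t(\lambda h_t)=\lambda\Gamma_t(h_t)+\lambda(1-\lambda)\|h_t\|_P^2 .
\]
For $0<\lambda<1$ the left side is at most $q_t^2$, so $\|h_t\|_P^2\le q_t^2/\lambda+T^{-2}/(1-\lambda)$. Minimizing over $\lambda$ gives $\|h_t\|_P\le q_t+1/T$. Taking $\lambda=\gamma$ in the identity shows that $e_t=\|r_t\|_P^2-\gamma tT^{-2}$ satisfies
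\begin{equation}\label{eq:descent}
e_{t+1}\le e_t-\gamma q_t^2,\qquad e_T\ge-1/T .
\end{equation}

\emph{Step 2: some gain is small.} This step adapts the argument of \citet{devore} for the pure greedy algorithm. By dividing its trees into equal parts, write $F$ as a sum of $N$ members of $\cT_F$. Put $b_0=N\max(B,\|F\|_P)+1$ and $b_t=b_0+\gamma\sum_{i<t}q_i$.

Given $t<T$, let $j$ minimize $q_j$ over $0\le j\le t$. Then $q_j\le q_0\le\|F\|_P$, and Step~1 yields
\[
e_t\le e_j\le\|r_j\|_P^2=(r_j,F)_P-\gamma\sum_{i<j}(r_j,h_i)_P\le q_jb_j\le q_tb_t .
\]
As long as $e_t>0$, it follows that
\[
e_{t+1}b_{t+1}\le e_tb_t\,(1-\gamma q_t/b_t)(1+\gamma q_t/b_t)\le e_tb_t .
\]
Thus $q_t\ge e_t/b_t\ge e_t^2/(e_0b_0)$, and so $e_{t+1}\le e_t-ce_t^4$. While the terms are positive, this implies $e_{t+1}^{-3}\ge e_t^{-3}+3c$. Since $e_t$ is nonincreasing, we get $e_t\le Ct^{-1/3}$ for $1\le t\le T$. Summing \eqref{eq:descent} over $\lfloor T/2\rfloor\le t<T$ now gives $\min_{t<T}q_t^2\le CT^{-4/3}$.

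\emph{Step 3: a simple region that detects the jump.} By Theorem~\ref{thm:main}, $\ell$ is at distance zero from a split of $F$, so we may take it to be such a split. Let $\mathcal A$ be the algebra of functions built on splits at positive distance from $\ell$.

Choose $V$, either $\cL$ or a half-space $\{\pm\ell<b\}$ with $b>0$, so that $\ell$ has median zero under $P(\cdot\mid V)$. Apply Lemmas~\ref{lem:cond} and~\ref{lem:slice} to this law. For each $\phi\in\mathcal A$ built on such splits $\ell_1,\dots,\ell_M$, they give a number $\sigma(\phi)$ with
\begin{equation}\label{eq:trace}
\Bigl|\int_{\{0<\pm\ell<s\}}\phi\,dP-s\,\sigma(\phi)\Bigr|\le C\|\phi\|_\infty\,s^2\Bigl(1+\sum_j\frac1{d(\ell,\ell_j)}\Bigr),\qquad0<s\le s_0 .
\end{equation}
Here $C$ and $s_0$ depend only on $P$ and $\ell$. Dividing by $s$ and letting $s\to0$ shows that $\sigma$ is a well-defined positive linear functional on $\mathcal A$.

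Up to null sets, a leaf of $F$ whose path involves a split at distance zero from $\ell$ is either empty or of the form $Q\cap\{\pm\ell>0\}$. Here $Q$ is cut out by at most $D-2$ other splits of $F$, and $\one_Q\in\mathcal A$. Hence
\[
F=\phi_0+\phi_1\one\{\ell>0\}\quad\text{almost surely},
\]
where $\phi_0\in\mathcal A$ and $\phi_1$ is a linear combination of such indicators $\one_Q$.

Let $U$ be as in Condition~\ref{cond:vis}. Both $U^+$ and $U^-$ have positive probability, so no split defining $U$ is at distance zero from $\ell$. Thus $\one_U\in\mathcal A$. The density of $\ell$ given $U$ is log-concave and has mass on both sides of zero, so $\sigma(\one_U)>0$. Comparing the integrals of $F\one_U$ over the two layers as $s\to0$ gives
\[
\sigma(\phi_1\one_U)=(F^+-F^-)\,\sigma(\one_U)\ne0 .
\]
By the Cauchy--Schwarz inequality, $\sigma(\phi_1^2)>0$. Expanding one factor $\phi_1$, we find that $\sigma(\phi_1\one_Q)\ne0$ for one of the sets $Q$. Fix this $Q$.

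\emph{Step 4: every gain is large unless $\ell$ has been found.} Assume that $\theta=\theta_T(\ell)>0$. Put
\[
E^\pm=Q\cap\{0<\pm\ell<s\},\qquad J(\phi)=\int_{E^+}\phi\,dP-\int_{E^-}\phi\,dP .
\]
By \eqref{eq:trace}, $|J(F)|\ge s|\sigma(\phi_1\one_Q)|-Cs^2$. Each $h_i$ is bounded by $B$ and has fewer than $2^D$ splits, all at distance at least $\theta$ from $\ell$. Applying \eqref{eq:trace} to $h_i\one_Q$ gives $|J(h_i)|\le Cs^2/\theta$. Therefore
\[
|J(r_t)|\ge cs-CTs^2/\theta\qquad\text{for all }t<T.
\]
Take $s$ to be a small constant multiple of $\theta/T$, so that $s\le s_0$ and $|J(r_t)|\ge cs$. Then one of the two functions $h=B\one_{E^\pm}$ has $|(r_t,h)_P|\ge cs$. Each $E^\pm$ is cut out by at most $D$ half-spaces with directions of $F$, so $h$ is almost surely equal to a member of $\cT_F$. Moreover, $\|h\|_P\le C\sqrt s$ by (F3). Now \eqref{eq:corr} gives $cs\le q_t\max(q_t,C\sqrt s)$. Hence $q_t^2\ge cs\ge c\theta/T$, as required.
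\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
Let $\cT_n$ be the class over which the algorithm optimizes, and put $\cT=\cT_n\cup\cT_F$. The constant in Theorem~\ref{thm:boost} does not depend on $\cT$. It therefore suffices to show that \eqref{eq:greedy} holds with probability tending to one.

Up to a term free of $h$, the criterion at step $t$ is $n$ times the sample mean of
\[
h^2-2Yh+2\gamma\sum_{i<t}h_ih .
\]
For fixed $T$, this is a combination of boundedly many functions $\one_A(X)$ and $Y\one_A(X)$, with bounded coefficients. Each $A$ is an intersection of at most $2D$ open or closed half-spaces in the first $k_n$ coordinates. These sets form a class of VC dimension $O(k_n)$. Since $EY^2<\infty$, the sample means of these functions are uniformly within $O_P(\sqrt{k_n/n})$ of their expectations \citep[Theorems 2.6.7 and 2.14.1]{vw}. So each $h_t$ minimizes $\|r_t-h\|_P^2$ over $\cT_n$ up to an error $o_P(1)$.

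Next, project the finitely many directions of $F$ onto the span of $\{\psi_k:k\le k_n\}$. By Lemma~\ref{lem:ratio}, this changes the sign of a split with probability $o(1)$, uniformly in its threshold. Hence every member of $\cT_F$ is within $o(1)$ of $\cT_n$ in $L^2(P)$, uniformly over $\cT_F$. For fixed $T$ the residuals $r_t$ are uniformly bounded. Thus each $h_t$ also minimizes over $\cT$ up to $o_P(1)$, and \eqref{eq:greedy} follows.
\end{proof}

\end{document}
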